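# A short proof of the convergence of the midpoint method under a Lipschitz condition on the first derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ezquerro, Hernández and Salanova on the semilocal convergence of the midpoint method in Banach spaces, for operators with a Lipschitz first derivative. The solution is located first, by the contraction principle, and one inequality then controls both substeps of the method. No recurrence relations or majorizing sequences are needed. With the other hypotheses unchanged, the condition $K\beta\eta<0.3101\ldots$ on the Kantorovich parameter is relaxed to $K\beta\eta\le 3/8$, and the convergence is shown to be Q-quadratic.

*AMS classification:* 65J15; 47J25

*Keywords:* Midpoint method; Nonlinear equations in Banach spaces; Semilocal convergence; Contraction principle

## 1. Introduction

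This note concerns the midpoint method

$$
y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=\tfrac12(x_n+y_n),\qquad x_{n+1}=x_n-F'(z_n)^{-1}F(x_n),\qquad n\ge0, \tag{1}
$$

for the equation $F(x)=0$. Here $X$ and $Y$ are Banach spaces, $\Omega\subseteq X$ is open and convex, and $F:\Omega\to Y$ is Fréchet differentiable.

Chen and Argyros [3] proved a Kantorovich-type theorem for (1) when $F''$ is bounded and Lipschitz. The later analyses [5] and [2] also use the second derivative. Ezquerro, Hernández and Salanova [4, Theorem 2.1] showed that it can be dispensed with. They assume that $F'$ is Lipschitz, that $\Omega$ contains a suitable ball about $x_0$, and that the parameter $a_0=K\beta\eta$ defined below satisfies

$$0<a_0<s=(4-\sqrt6)/5=0.3101\ldots$$

Their proof, the only one we know under these hypotheses, carries five recurrence relations through an induction. It then bounds the decay of an auxiliary scalar sequence and sums products of its terms to show that $\{x_n\}$ is a Cauchy sequence.

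We proceed in the opposite order, finding the solution $x^*$ before looking at the iteration. The Newton point $y_n$ lands close to $x^*$, so $z_n$ lies near the middle of the segment $[x_n,x^*]$. Taylor's formula at $z_n$, applied to both ends of this segment, then shows that the error is divided by at least three. This replaces the recurrence relations, the auxiliary sequence and the Cauchy estimate, and it works for $0<a_0\le3/8$. Section 3 gives an equation covered by this range but not by that of [4].

The tools are classical: the Banach lemma, Taylor's formula and the contraction principle. Obtaining a zero as a fixed point of the simplified Newton map is standard in Kantorovich's theory [6, 7], and our inequality (5) extends the usual local error estimate for Newton's method [7]. For Newton's method, Rall [8] related hypotheses at the solution to hypotheses at the starting point. For higher-order methods, estimates about a solution that is assumed to exist, using only the first derivative, appear for instance in [1]. Our contribution is the way these tools are combined for (1).

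Open and closed balls are written $B(x,r)$ and $\overline{B(x,r)}$.

## 2. The convergence theorem

Let $x_0\in\Omega$ be a point at which $F'(x_0)$ has a bounded inverse $\Gamma_0:Y\to X$. The hypotheses of [4] are

- (c₁) $\|\Gamma_0\|\le\beta$,
- (c₂) $\|\Gamma_0F(x_0)\|\le\eta$,
- (c₃) $\|F'(v)-F'(w)\|\le K\|v-w\|$ for all $v,w\in\Omega$.

Suppose that $a_0=K\beta\eta>0$, put $R=\eta/a_0=1/(K\beta)$, and suppose that $B(x_0,R)\subseteq\Omega$.

Replace $F$ by $u\mapsto R^{-1}\Gamma_0F(x_0+Ru)$, whose derivative is $\Gamma_0F'(x_0+Ru)$. The zeros and the iterates (1) of the two operators correspond under $x=x_0+Ru$. It is therefore enough to treat the *normalized case*, in which $Y=X$, $x_0=0$, $R=1$ and, with $B=B(0,1)$,

$$
F'(0)=I,\qquad \|F(0)\|\le a_0,\qquad \|F'(v)-F'(w)\|\le\|v-w\|\quad(v,w\in B). \tag{2}
$$

In this case $\|I-F'(w)\|\le\|w\|<1$ for $w\in B$. By the Banach lemma, $F'(w)$ is invertible and

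$$
\|F'(w)^{-1}\|\le\frac1{1-\|w\|}. \tag{3}
$$

For $v,w\in B$, the Taylor remainder $r_w(v)=F(v)-F(w)-F'(w)(v-w)$ satisfies

$$
\|r_w(v)\|=\left\|\int_0^1\bigl[F'(w+t(v-w))-F'(w)\bigr](v-w)\,dt\right\|\le\tfrac12\|v-w\|^2. \tag{4}
$$

If $x^*\in B$ is a zero of $F$, then $F'(w)(x-x^*)-F(x)=r_w(x^*)-r_w(x)$. Applying $F'(w)^{-1}$ and using (3) and (4), we obtain

$$
\bigl\|x-F'(w)^{-1}F(x)-x^*\bigr\|\le\frac{\|x-w\|^2+\|x^*-w\|^2}{2(1-\|w\|)}\qquad(x,w\in B). \tag{5}
$$

The two substeps of (1) are the cases $w=x_n$ and $w=z_n$, both with $x=x_n$.

**Theorem 2.1.** *Let $X,Y$ be Banach spaces and let $F:\Omega\subseteq X\to Y$ be Fréchet differentiable on the open convex set $\Omega$. Suppose that $F'(x_0)$ has a bounded inverse $\Gamma_0$ at some $x_0\in\Omega$, that (c₁)–(c₃) hold with $0<a_0=K\beta\eta\le3/8$, and that $B(x_0,R)\subseteq\Omega$, where $R=\eta/a_0$.*

*Then $F$ has exactly one zero $x^*$ in $B(x_0,R)$. The iteration (1) starting at $x_0$ is well defined, and $x^*$ and all $x_n,y_n,z_n$ lie in $\overline{B(x_0,2R/3)}$. Moreover,*

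$$
\|x_{n+1}-x^*\|\le\min\Bigl\{\tfrac13\|x_n-x^*\|,\ \tfrac2R\|x_n-x^*\|^2\Bigr\}\qquad(n\ge0), \tag{6}
$$

$$
\|x_n-x^*\|\le\tfrac R2\,3^{-2^{n-1}}\qquad(n\ge1). \tag{7}
$$

*In particular, $x_n\to x^*$ at least Q-quadratically and at least R-quadratically.*

This contains [4, Theorem 2.1], because $s<3/8$ and the radius of uniqueness given there is $2/(K\beta)-\eta/a_0=R$.

**Proof.** We work in the normalized case (2).

*The solution.* The zeros of $F$ are the fixed points of $T(v)=v-F(v)=-F(0)-r_0(v)$. Since $\|T'(w)\|\le\|w\|$, the mean value inequality and (4) give

$$
\|T(v)-T(w)\|\le\max\{\|v\|,\|w\|\}\,\|v-w\|,\qquad \|T(v)\|\le a_0+\tfrac12\|v\|^2\qquad(v,w\in B). \tag{8}
$$

By the first inequality, $T$ has at most one fixed point in $B$. Since $\frac38+\frac18=\frac12$, the two inequalities show that $T$ is a contraction of $\overline{B(0,1/2)}$ into itself. Hence $F$ has exactly one zero $x^*$ in $B$, and $\|x^*\|\le\frac12$.

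*The iteration.* Write $e_n=\|x_n-x^*\|$ and $d_n=1-\|x_n\|$. We show by induction that $x_n$ is defined and

$$
d_n\ge\max\{2e_n,\tfrac13\}. \tag{9}
$$

This holds for $n=0$, since $d_0=1$ and $e_0\le\frac12$. Assume it for some $n$, so that $x_n\in B$ and $e_n\le\frac12$. Then $y_n$ is defined, and (5) with $x=w=x_n$ gives

$$
\|y_n-x^*\|\le\frac{e_n^2}{2d_n}\le\frac{e_n}4 .
$$

Thus $z_n=\frac12(x_n+y_n)$ is within $e_n/8$ of $\frac12(x_n+x^*)$. Its distances to $x_n$ and to $x^*$ are therefore at most $\frac12e_n+\frac18e_n\le\frac23e_n$. In particular,

$$1-\|z_n\|\ge d_n-\tfrac23e_n\ge\tfrac23d_n>0.$$

So $x_{n+1}$ is defined, and (5) with $x=x_n$, $w=z_n$, followed by (9), gives

$$
e_{n+1}\le\frac{(\frac23e_n)^2}{\frac23d_n}=\frac{2e_n^2}{3d_n}\le\min\{\tfrac13e_n,\ 2e_n^2\}. \tag{10}
$$

Hence $e_{n+1}\le\frac16$ and $d_{n+1}\ge1-\|x^*\|-e_{n+1}\ge\frac13\ge2e_{n+1}$. This completes the induction and proves (6).

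Finally, $\|x_n\|\le\frac23$ by (9), and $\|y_n\|\le\|x^*\|+\frac14e_n\le\frac58$, so also $\|z_n\|\le\frac23$. Estimate (7) follows from $2e_1\le\frac13$ and $2e_{n+1}\le(2e_n)^2$. □

**Remark 2.2.** The proof in [4] also yields an a priori bound depending on $a_0$. After simplification it reads

$$
\|x_n-x^*\|\le R\,\gamma^{2^n-1},\qquad \gamma=\frac{a_0(4-a_0)}{(2-3a_0)^2}.
$$

Although this bound is not part of the theorem, it too follows from (10). In the normalized case, (8) gives $e_0=\|T(x^*)\|\le a_0+\frac14e_0$, so $e_0\le\frac43a_0$. Since $d_0=1$ and $\|x_n\|\le e_0+e_n\le\frac43e_0$ for $n\ge1$, we have $d_n\ge1-\frac{16}9a_0$ for all $n$. By (10), $e_{n+1}\le6e_n^2/(9-16a_0)$. Iterating and returning to the original scale, we get

$$
\|x_n-x^*\|\le\tfrac43\eta\,q^{2^n-1},\qquad q=\frac{8a_0}{9-16a_0}.
$$

This improves the bound of [4]. Indeed $\frac43\eta\le R/2$, and $q<\gamma$ is equivalent to $4+23a_0-56a_0^2>0$, which holds for $0<a_0\le3/8$.

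## 3. Example

The following system satisfies the hypotheses of Theorem 2.1 but not those of [4]. On $\Omega=\mathbb R^2$ with the maximum norm, let

$$
F(u,v)=\Bigl(u-\tfrac12v|v|-\tfrac13,\ \ v-\tfrac12u|u|+\tfrac1{18}\Bigr),\qquad x_0=(0,0).
$$

Then

$$
F'(u,v)=\begin{pmatrix}1&-|v|\\-|u|&1\end{pmatrix}.
$$

The smallest admissible constants are $\beta=1$, $\eta=1/3$ and $K=1$, and restricting $F$ to a smaller neighbourhood of $x_0$ does not reduce them. Thus $a_0=1/3>s$, and [4, Theorem 2.1] does not apply at $x_0$. Neither do results that require $F''$, which does not exist on the coordinate axes.

Since $a_0\le3/8$, Theorem 2.1 applies with $R=1$. The point $x^*=(1/3,0)$ is the only zero of $F$ in $(-1,1)^2$, and the midpoint iterates satisfy $\|x_n-x^*\|\le\frac12\,3^{-2^{n-1}}$ for all $n\ge1$.
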